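# A Multilevel Variance Reduction Zeroth-Order Algorithm with Optimal Exponents for Finite Sums in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order methods based on SPIDER find an ε-stationary point of a non-convex sum of n functions with about $n+\sqrt nK$ function values in fixed dimension, where $K=L\Delta/\varepsilon^2$. We show that this is not optimal in low dimension. For mean-squared smooth sums with exact values and known bounds L and Δ, we propose a multilevel algorithm, ZO-MLSPIDER. Up to factors $(2+K/\sqrt n)^{o(1)}$ and powers of $\log n$, it uses $n+n^{3/4}K^{1/2}$ values in the plane and $n+n^{1-\alpha/2}K^{\alpha}$ values in three dimensions, where $\alpha=(\sqrt{13}-1)/4$. We prove matching lower bounds for all randomized algorithms, even with individually smooth components and access to gradients. The same argument shows that SPIDER is optimal, up to such factors, in every fixed dimension $d\ge6$. Gaps remain for $d=4,5$.

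**Keywords:** Zeroth-order Algorithm; Variance Reduction; Finite-sum Optimization; Query Complexity.

## 1. Introduction

Zeroth-order algorithms minimize a loss whose values can be computed but whose gradients cannot. Most of them insert a finite-difference estimate into a first-order method. Ghadimi and Lan [1] did this for stochastic gradient descent. Fang et al. [2] and Ji et al. [3] did it for the variance reduction method SPIDER, obtaining $O(d(n+\sqrt nK))$ queries for n components in dimension d. Here $K=L\Delta/\varepsilon^2$, L is the smoothness constant and Δ is the initial gap. Zhu and Zhang [4] added the adaptive step size of Kavis et al. [5] in order to accelerate such methods, and stated the rate $O(\log T/T^{1/2})$. Peng, Tang and Jia [6] proved that $n+\sqrt nK$ queries are necessary when the dimension may grow, and left fixed dimension open.

Coordinate differences are most practical in low dimension, and there function values can do more than approximate gradients. For a single function this was shown by Vavasis [7] and by Bubeck and Mikulincer [8]. Hollender and Zampetakis [9] solved the planar problem with $O(\sqrt K)$ values. Recently, Ou, Paudice and Wang [10] proved lower bounds of order $K^{\theta_d/2}$, where

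$$\theta_d=\min\{2,(\sqrt{4d+1}-1)/2\},$$

and showed that they are tight up to logarithms for $d=3$ and $d\ge6$. Zhou, Liu and Suzuki [11] independently treated $d\ge7$.

On a finite sum these methods pay n queries for every value and gain nothing from variance reduction. SPIDER, in turn, needs short steps, whereas these methods make long jumps. We show that both savings can be obtained together. With $N=2+K/\sqrt n$, and under the assumptions of Section 3.2, our contributions are the following.

1) For $d=2,3$, ZO-MLSPIDER uses $nN^{\theta_d/2+o(1)}$ queries, up to powers of $\log n$. For example, in the plane with $K=n$, both earlier approaches cost $n^{3/2}$ and ours costs $n^{5/4+o(1)}$. For $d=4$ we obtain the exponent 7/8 of N, which improves on SPIDER but does not match our lower bound.

2) For every fixed $d\ge2$, every n and every $K\ge2$, any randomized algorithm needs $nN^{\theta_d/2-o(1)}$ queries, even if each component is L-smooth.

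Thus for $d=2,3$ and $d\ge6$, a finite sum costs as much as n copies of a single-function problem with smoothness constant $L/\sqrt n$.

The exponents for $n=1$ are not new, and several of our ideas are borrowed. From [10] we take the strategy of counting low cells in boxes of all sizes and inspecting random boxes. That paper also has the hard geometry of nested rooms with exits hidden in a wall. We give self-contained versions of both, since finite sums require an algorithm that uses only cell minima and a lower bound that tolerates partial information. We also use multilevel interpolation [12], Aldous's sampling before descent [13], the trapping condition of [8, 9], the biased sign tables of [6], the unpredictable walks of [14], and the comparison of paths with a common beginning [15].

Section 2 states the problem and Section 3 gives the algorithm and assumptions. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

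## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We consider

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

A query $(i,x)$ returns $f_i(x)$ exactly. An algorithm knows L, Δ and ε, and must output x with $\|\nabla f(x)\|\le\varepsilon$ with probability at least 2/3. The smallest sufficient query budget is denoted $Q_d(n,K)$. By scaling, it depends on L, Δ and ε only through K.

For short moves we use the coordinate estimator of [3, 4],

$$\hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}e_j.\tag{2}$$

### 2.2. Notations

Norms are Euclidean. Constants may depend on d and on a fixed $\eta>0$, and $\tilde O$ hides powers of $\log N$. A *cell* is a closed dyadic cube of side at least 1. Cells are adjacent if they touch. For a cube B, $B^+$ is the concentric cube with three times its side.

## 3. Algorithm Design and Assumptions

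### 3.1. Algorithm Design

Let $d\in\{2,3,4\}$. Put $\theta=\theta_d$ for $d=2,3$ and $\theta=7/4$ for $d=4$. Rescale so that $\varepsilon=1$ and $L=\sqrt n$. The initial gap is then less than N.

**Probes.** To *probe* a cell Q of side τ is to compute a point $z_Q\in Q$, together with $f(z_Q)$, such that $f(z_Q)\le\min_Qf+\tau^2/2$. Results are stored. By Lemma 1, a probe costs about as much as one evaluation of f.

**Heights.** For a slope $\kappa\le1/8$, the *height* of z above x is $h^\kappa_x(z)=f(z)-f(x)+\kappa\|z-x\|$. It satisfies

$$h^\kappa_x(z_Q)\le\min_Qh^\kappa_x+\tau^2,\qquad h^\kappa_x(z)\le h^\kappa_x(x')+h^\kappa_{x'}(z).\tag{3}$$

The current point x moves only to points of nonpositive height, so by (3) heights never decrease. To *absorb* a finite set is to replace x by the point of least height among x and that set. Absorbed points have nonnegative height from then on.

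A closed set Ω *traps* x at slope κ if $x\in\Omega$ and $h_x^\kappa>0$ on $\partial\Omega$. This property survives moves within Ω and increases of κ.

**Recursion.** The routine DESCEND$(x,\Omega,\kappa_0,H)$ receives a union Ω of cells of side at least $\sqrt H/2$ that traps x at slope $\kappa_0$. It returns a 1-stationary point or a point $x'\in\Omega$ with $h^{\kappa_0}_x(x')\le-H$. ZO-MLSPIDER is the call DESCEND$(0,\mathbb R^d,1/16,N)$.

Put $\gamma=1/(64\log_2N)$. Let G, and then $H_0$, be sufficiently large polylogarithms of N. Within a call, write $\kappa=\kappa_0+\gamma$ and $h=h^\kappa$. Choose powers of two $w\in(\sqrt H/32,\sqrt H/16]$ and $u\asymp w^{d/(d+\theta)}$, and set

$$b=(w/u)^d,\quad \ell=wb^{2/d},\quad k=w^2/\ell,\quad e=\max\{1,d/3\},\quad S=\lceil bk^e\rceil.$$

As powers of u, the numbers $b,w,\ell$ have exponents $\theta$, $1+\theta/d$, $1+3\theta/d$. Substituting the three values of θ gives, for $H>H_0$,

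$$S=O(w^\theta),\qquad w^d=O(\ell^{(d+1)/2}),\qquad u^{2.01}\le wb^{1/(d-1)}\le\ell\le w^2.\tag{4}$$

Cells of side w are *coarse* and cells of side u are *fine*. Let R be the least power of two above $100H/\gamma$, and let U be the cube of half-side R about the input point. A *box* is a cell of side $s\in[w,R]$.

**Counts.** Line 3 of Algorithm 2 fixes a set of *low* coarse cells. Let $\nu(B)$ be their number in $B^+$, and put $m_s=b\max\{1,s/\ell\}^{2e}$. For each s, mark coarse cells independently with probability $\min\{1,G/m_s\}$. For a box of side s, let $\hat\nu(B)$ be the number of marked low cells in $B^+$ divided by this probability. These quantities are computed only on demand. Define

$$c(B)=\sqrt{b(\hat\nu(B)+m_s)}\ge b.$$

A box is *dense* if $\hat\nu(B)\ge m_s$. An *atom* is a maximal box among the non-dense boxes of side at most ℓ. The *components* of an atom B of side s are the connected components I of the low cells in $B^+$. We write $|I|$ for the number of cells of I and put

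$$p_I=\min\{1,\ |I|(\ell/s)^d/b\}.$$

**Table 1. Algorithm 1 SEARCH(B)**

> **Input:** A box B containing an atom. The search starts at B.
>
> 1: At a box that is not an atom, consider each dyadic child B′ that is dense or has side at most ℓ. Enter these children independently, so that the overall probability of reaching B′ is $\pi(B')=\min_{B'\subseteq B''\subseteq B}c(B'')/c(B)$.
>
> 2: At an atom B′ of side s, select each coarse cell of $B'^+$ independently with probability $\min\{1,(\ell/s)^d/b\}$.
>
> 3: Enumerate each component I containing a selected low cell. Probe each fine cell in I independently with probability $1/(bp_I)$.
>
> **Output:** The fine cells chosen in line 3.

**Sealing.** A component I of an atom B is processed in small steps, each costing $O(1)$ probes.

First, each step probes the neighbors of one more known cell of I, until I is completely known. If $p_I=1$, nothing more is done.

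Otherwise, let $B_r$ be B enlarged by r on every side. Choose $r\in w\mathbb Z\cap[s/2,3s/4]$ so that the fewest cells of I touch $\partial B_r$. Let σ be a power of two with $\gamma s/32\le\sigma^2\le\gamma s/8$. Each further step probes and absorbs one cell of side σ in I that touches $\partial B_r$. When none is left, I is *sealed*.

**Main loop.** A fine cell $Q\subseteq\Omega$ is *active* if $h_x^{\kappa+\gamma}(z_Q)\le u^2$ for the current x. The loop records active cells, which we call *tokens*, and its work is charged to them.

For a union Ω′ of cells of side τ, FINISH(Ω′) absorbs their probes at slope $\kappa+\gamma$ and returns DESCEND$(x,\Omega',\kappa+\gamma,2\tau^2)$.

**Table 2. Algorithm 2 DESCEND**

> **Input:** $x,\Omega,\kappa_0,H$.
>
> **Output:** Any stationary point returned by a subroutine, or x as soon as $f(x)$ has fallen by $H/\gamma$.
>
> 1: If $H\le H_0$, apply Lemma 2 $\lceil H\rceil$ times and return.
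>
> 2: Probe S uniformly random coarse cells of $U\cap\Omega$ and absorb the results. Set $x\leftarrow$ DESCEND$(x,\Omega,\kappa,4w^2)$.
>
> 3: Define the low cells as the coarse cells $Q\subseteq U\cap\Omega$ with $h_x(z_Q)\le2w^2$ for this x.
>
> 4: **loop**
>
> 5: Let A be the union of the active tokens joined to x by chains of active tokens. Choose an active non-token Q that contains x or touches A. If there is none, return FINISH(A).
>
> 6: Make Q a token, with atom B and component I. If I is sealed, return FINISH on the cells of I in $B_r$. Otherwise absorb $z_Q$ and perform one sealing step for I.
>
> 7: For each box B′ containing B whose number of tokens has just reached $\lceil c(B')\rceil$, run SEARCH(B′) G times and absorb the probes of its outputs.
>
> 8: After every b-th token, set $x\leftarrow$ DESCEND$(x,\Omega,\kappa,2u^2)$.
>
> 9: **end loop**

Each recursive call divides H by at least 64 and raises the slope by at most 2γ. Hence all slopes stay below 1/8.

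### 3.2. Assumptions

**Assumption 1:** The $f_i$ are differentiable and, for all x and y,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

This holds in particular when every $f_i$ is L-smooth.

**Assumption 2:** $f(0)-\inf f\le\Delta$.

## 4. Convergence Analysis

### 4.1. Important Lemmas

**Lemma 1:** For $d\le4$, a probe can be computed with failure probability p using $O(n\log^3(2n)\log(2n/p))$ queries.

**Proof:** Let J be least with $4^J\ge2d\sqrt n$. Let $I_j$ be multilinear interpolation on the grid of mesh $\tau2^{-j}$ in Q. It takes convex combinations of nodal values and reproduces affine functions. At a node z of level $j\ge1$, Taylor's formula and Minkowski's inequality therefore give

$$\Big(\frac1n\sum_i|f_i(z)-I_{j-1}f_i(z)|^2\Big)^{1/2}\le2d\sqrt n\,\tau^24^{-j}.$$

Evaluate f exactly at the corners. At each node of levels $1,\dots,J$, estimate $f(z)-I_{j-1}f(z)$ within $\tau^2/(8J)$ by a median of means over random indices. It suffices to use $O((1+nJ^216^{-j})\log(2n/p))$ samples per node. Level j has $O(16^j)$ nodes and $16^J=O(n)$, which gives the stated cost.

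Rebuilding the nodal values level by level leaves errors of at most $\tau^2/8$. Also $|f-I_Jf|\le\tau^2/4$. Return the node with the least estimate, and evaluate f there. ∎

**Lemma 2:** Suppose Ω traps x at a slope $\kappa\le1/8$. In any fixed dimension, $O(n\log(2/p))$ queries find, with probability $1-p$, a 1-stationary point or a point $x'\in\Omega$ with $h_x^\kappa(x')\le-1$.

**Proof:** Put $q=\lceil64\sqrt n\rceil$. Starting from $x_0=x$ and $v_0=\hat\nabla f(x)$, take q SPIDER steps

$$x_{t+1}=x_t-\frac{v_t}{8\sqrt n\|v_t\|},\qquad v_{t+1}=v_t+\frac1{8q}\sum_{i}\big(\hat\nabla f_i(x_{t+1})-\hat\nabla f_i(x_t)\big),$$

each with 8q fresh uniform indices. Stop if $\|v_t\|\le1/2$.

Every $f_i$ is $\sqrt nL$-smooth, so a small μ keeps the accumulated error of (2) below 1/16. The sampling error is a martingale of total variance at most 1/512. By Doob's inequality, with probability at least 1/2 we have $\|v_t-\nabla f(x_t)\|\le1/8$ for all t.

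On this event, stopping gives $\|\nabla f\|\le5/8$. Otherwise f decreases at rate at least 1/4 along a polygon of length at least 8. The polygon has nonpositive height, so it cannot meet ∂Ω, and its end has height at most −1. Both outcomes can be checked with $O(n)$ queries, so we may repeat until one occurs. ∎

From now on we assume that all probes and subcalls are correct. We also use the following three events. Each fails with an arbitrarily small inverse polynomial probability in N.

- **(E1)** Each relevant box satisfies $|\hat\nu-\nu|\le(\nu+m_s)/4$, and each count of marked cells is $O(G+\text{its mean})$. This is Chernoff's bound.
- **(E2)** There are $\tilde O(bk^{2e})$ low cells. Indeed, by (3) their probes are lower above the input point than every sample of line 2. With high probability, only $\tilde O((R/w)^d/S)=\tilde O(bk^{d-e})$ cells have this property, and $d\le3e$.
- **(E3)** In each execution of line 7, let v be the least height such that one SEARCH outputs a cell with probe height at most v with probability at least $G^{-1/2}$. If v exists, one of the G runs outputs such a cell.

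By (E1), computing $\hat\nu(B)$ costs $\tilde O(\sqrt{bm_s})$ probes. Computing it for all sub-boxes of a box of side ℓ costs $\tilde O(b)$. Every atom has $\nu\le2b$. Its side satisfies $(s/w)^d=\Omega(b)$, because either $s=\ell$ or its parent is dense.

**Lemma 3:** (a) A new token lies in a low cell and within $O(u^2/\gamma)$ of x. (b) A component with $p_I<1$ receives $O(\gamma^{-2}bp_I)$ tokens. (c) Every output of DESCEND is correct.

**Proof:** (a) Heights never decrease, so by (3) every coarse cell of $U\cap\Omega$ containing a point of current height at most $u^2$ is low. An active token has been absorbed, so

$$\gamma\|z_Q-x\|=h_x^{\kappa+\gamma}(z_Q)-h_x(z_Q)\le u^2.$$

The new token contains x or touches such a token. Before termination, x travels a total distance of at most $16H/\gamma$. Thus tokens and their enlarged atoms lie well inside U.

(b) Enumeration takes $O(|I|)$ steps. By averaging over r, only $O(|I|w/s)$ cells of I touch $\partial B_r$. If any does, then $|I|=\Omega(s/w)$. Together with $p_I<1$ and (4), this gives

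$$s=\Omega(wb^{1/(d-1)})\gg u^2/\gamma.\tag{5}$$

In particular $1\le\sigma\le w$. By (4), the number of remaining steps is

$$O\Big(\frac{|I|w}{s}\Big(\frac w\sigma\Big)^{d-1}\Big)=O\big(\gamma^{-2}|I|(\ell/s)^{(d+1)/2}\big)=O(\gamma^{-2}bp_I).$$

One more token ends the call.

(c) Suppose f has fallen by $\delta\ge H/\gamma$. Then x has moved by at most $\delta/\kappa$, so its height at slope $\kappa_0$ is at most $-\delta\gamma/\kappa\le-H$.

Next we check that each set Ω′ passed to FINISH traps x at slope $\kappa+\gamma$. Points of ∂Ω already have positive height. In line 5, the cells containing x are active by (3). Any boundary point of A outside ∂Ω lies in an inactive cell, where the height is positive by (3).

In line 6, a chain of active cells joins x to Q. If I avoids $\partial B_r$, it is a whole component of the low set and contains this chain. Otherwise (5) keeps the chain within $s/4$ of B. In both cases $x\in\Omega'$. A boundary point z in a non-low cell has positive height. A boundary point on $\partial B_r$ lies in an absorbed cell of side σ, so

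$$h_x^{\kappa+\gamma}(z)\ge-\sigma^2+\gamma s/4>0.$$

After FINISH absorbs the probes, all of Ω′ has height at least $-\tau^2$. Its subcall cannot descend by $2\tau^2$, and must return a stationary point. ∎

**Lemma 4:** SEARCH(B) costs $\tilde O(c(B))$ probes in expectation. Moreover, let Z be a fixed set of at least $c(B)$ fine cells in low cells of B, obeying the bound of Lemma 3(b). Suppose that every box $B'\subsetneq B$ that contains an atom and meets Z has $|Z\cap B'|\le4c(B')$, and is dense if its side exceeds ℓ. Then SEARCH(B) outputs a member of Z with probability at least $G^{-1/2}$.

**Proof:** Both ν and $m_s$ increase with the box, so (E1) gives $\pi(B')\asymp c(B')/c(B)$.

An atom costs $O(b)$ in expectation. Indeed, it has at most 2b low cells, each with b fine cells, and a component is found with probability $\asymp p_I$. Any other box B′ costs $\tilde O(c(B'))$. The total expected cost is therefore $\tilde O(\sum c(B')^2/c(B))$, summed over the reachable boxes.

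Dense boxes have $c(B')^2=O(b\nu(B'))$. Their enlargements have bounded overlap at each scale, so each scale contributes $O(c(B)^2)$. Atoms can be charged to their parents. This proves the cost bound.

A component containing $z_I$ members of Z yields one of them with probability of order

$$p_I\min\{1,z_I/(bp_I)\}=\min\{p_I,z_I/b\}=\Omega(\gamma^2\min\{1,z_I/b\}).$$

Components are treated independently. Thus an entered atom with z members of Z succeeds with probability $\Omega(\gamma^2\min\{1,z/b\})$. This settles the case in which B is an atom.

Otherwise every atom has $z\le6b$, and all atoms meeting Z are reachable. Discard successes at random so that the conditional success probability is exactly $c_0\gamma^2z/b$, for a small constant $c_0$. Let $Y_{B'}$ count the successful atoms in B′, and put $Y=Y_B$. Then

$$\mathbb EY_{B'}\asymp\gamma^2|Z\cap B'|/c(B).$$

This is $O(\pi(B'))$ for $B'\ne B$, and it is $\Omega(\gamma^2)$ for $B'=B$. Group pairs of atoms by their smallest common box to obtain

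$$\mathbb EY^2\le\mathbb EY+\sum_{B'}\frac{(\mathbb EY_{B'})^2}{\pi(B')}\le(\mathbb EY)^2+O(\log N)\,\mathbb EY.$$

By Cauchy–Schwarz, $\Pr(Y>0)=\Omega(\gamma^2/\log N)\ge G^{-1/2}$. ∎

**Lemma 5:** A call creates $\tilde O(S)$ tokens. Apart from subcalls, it uses $\tilde O(S)$ probes in expectation.

**Proof:** Consider the tokens created up to any time. By Lemma 3(a) and the bound on the distance travelled, they occupy $O(R/s)$ boxes of each side $s\ge\ell$.

Whenever such a box contains fewer than $8\sqrt{bm_s}$ remaining tokens, delete those tokens. Continue until no deletion is possible, and call the remaining set Z. Each box is emptied at most once, so the number deleted is at most

$$\sum_{s\ge\ell}O(R/s)\,b(s/\ell)^e=\tilde O(S).\tag{6}$$

We claim that $|Z\cap B|\le4c(B)$ for every box containing an atom, and use induction on its side. A smaller box of side at least ℓ that meets Z satisfies $8\sqrt{bm_s}\le4c(B')$, so it is dense.

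Suppose $|Z\cap B|>4c(B)$. Line 7 was executed for B after $\lceil c(B)\rceil$ of its tokens, and line 8 followed within b further tokens. Hence at least $c(B)$ members of $Z\cap B$ were created after that descent. By Lemma 4, a fresh run of SEARCH(B) would output one of them with probability at least $G^{-1/2}$.

Each of these tokens had height at most $u^2$ when created, and line 8 descended by $2u^2$. By (3), when line 7 was executed their probes were strictly lower than all the probes it absorbed. This contradicts (E3) and proves the claim.

By (E2), the $O(1)$ occupied boxes of side R have $c(B)=\tilde O(S)$. This bounds the number of tokens. Lines 5 and 6 cost $O(1)$ probes per token, and the counts $\hat\nu$ cost $\tilde O(S)$ as in (6). Each execution of line 7 is charged, by Lemma 4, to the tokens that triggered it. ∎

### 4.2. Convergence Analysis

**Theorem 1** Let Assumptions 1 and 2 hold, let $d\in\{2,3,4\}$, and fix $\eta>0$. With probability at least 2/3, ZO-MLSPIDER finds an ε-stationary point using

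$$O\big(nN^{\theta/2+\eta}\log^4(2n)\big)$$

queries, where $\theta=1$, $(\sqrt{13}-1)/2$ and $7/4$, respectively.

**Proof:** Let $T(H)$ bound the expected number of probes and applications of Lemma 2 in a call with target at most H, counted until the first failure. Lemma 5 gives

$$T(H)\le2T(H/64)+\tilde O(k^e)\big(b+T(2u^2)\big).$$

We prove $T(H)\le H_0H^{\theta/2+\eta}$ by induction. This is clear for $H\le H_0$. Otherwise the first term is at most one quarter of the desired bound. By (4), the second is $\tilde O(1)H_0w^\theta u^{2\eta}$, with a factor $\tilde O(1)$ independent of $H_0$. Since $w/u$ is a positive power of H, this is at most half the desired bound when $H_0$ is a large enough polylogarithm.

Only polynomially many cells, calls and events (E1)–(E3) are involved. Choose their failure probabilities so that they sum to at most 1/6. Stop after six times the bound on the expected cost, which loses another 1/6 at most.

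The top call cannot descend by N, so Lemma 3(c) gives a stationary point. Lemmas 1 and 2 give the query count, after replacing η by η/2 to absorb the powers of $\log N$. ∎

## 5. Lower Bound Analysis

We first construct a random smooth function whose stationary points lie at the end of an unpredictable path. We then distribute it over n components so that learning any hidden part requires about n queries. The auxiliary notation of Sections 3 and 4 is no longer in force.

### 5.1. Construction

**Scales.** Let $2\le d\le6$. Fix an integer $J\ge0$, with $J=0$ if $d=2$, and let $w_0\to\infty$. Constants may depend on J, and $\tilde O$ now hides powers of $\log w_0$. Put $b_0=1$ and $C_0=w_0$. For $j\ge1$ put

$$D_j=w_{j-1}^2,\quad k_j=D_j/C_{j-1},\quad b_j=k_jb_{j-1},\quad W_j=k_j^{1/(d-1)}C_{j-1},$$

$$C_j=\max\{D_j,w_{j-1}b_j^{3/d}\},\quad w_j=C_jb_j^{-2/d},\quad S_j=w_jb_j^{1/d},\quad E_j=w_jb_j^{1/(d-1)}.$$

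We omit the index when the level is j. Writing $b_j=w_{j-1}^{\vartheta_j}$ gives

$$\vartheta_1=1,\qquad\vartheta_{j+1}=1+\frac{(d-2)\vartheta_j}{\max\{2d-2\vartheta_j,\ d+\vartheta_j\}}.$$

This map is nondecreasing, fixes $\theta_d$, and exceeds the identity on $[1,\theta_d)$. Hence $\vartheta_j\uparrow\theta_d$.

We always have $W^{d-1}\ge bD^{(d-1)/2}$. For $d\ge3$ we also have

$$W\le S\le D\le C,\quad 2S\le E\le C=o(w^2),\quad (W+w)^{d-1}D=O(bw^d),\tag{7}$$

$$w(S+\tau)^{d-2}=\Omega\big(b(D+\tau)^{(d-1)/2}\big)\qquad(0\le\tau\le3E).\tag{8}$$

For (7), use $1\le\vartheta_j\le d/2$ and $W^{d-1}D=b^2w_{j-1}^d\le bw^d=S^d$. At $\tau=0$, (8) follows from $w\ge w_{j-1}b^{1/d}$. For other τ, use $E\le D$ when $d\ge4$ and $w\ge b$ when $d=3$. Both follow from $\vartheta_j\le\theta_d$.

**The path.** Write $z=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and call t time. The path $y=p(t)$ is assembled from blocks. A level-0 block moves along a segment in time $C_0$.

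A level-j *core* starting at q consists of $2\lceil k\rceil$ blocks of level $j-1$. They join the points $q_0=q$ and

$$q_i=q+\operatorname{fold}(C_{j-1}H_i)+C_{j-1}U_i,\qquad H_i=\frac1\lambda\sum_{l<i}\sum_{h<\lambda}Y_{h,\lfloor l/2^h\rfloor}.$$

Here the U and Y variables are independent and uniform on $[-1,1]^{d-1}$, and $\lambda=\lceil\log_2k\rceil+2$. The map fold reflects each coordinate repeatedly into $[-W,W]$. Consecutive points are $O(C_{j-1})$ apart.

For $1\le j\le J$, a level-j block from q to q′ has a fixed duration equal to a large constant times C. It carries a *room* $A_j(t)$, which is an axis-parallel box centered at q, and a number $\zeta_j(t)$. Its phases are as follows.

1. **Wait.** The path stays at q for a time uniform in $[C,2C]$.
2. **Open.** The room is $\{q\}$ while $\zeta_j$ falls from w to 0 in time w. Its half-widths then grow to $\Gamma(W+w)$ in time D.
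3. **Core.** The path follows a core, ending at a point $q+WV$.
4. **Flatten.** The path has coordinates $q^{(i)}+\rho_iV^{(i)}$ and the half-widths are $\Gamma(\rho_i+w)$. The vector ρ moves from $(W,\dots,W)$ to $(w,S,\dots,S)$ in time S, and then to $(w,E,\dots,E)$ in time E.
5. **Exit.** For a period 2E the room is fixed. At an *exit time* uniform in the first half of this period, the path starts moving in the positive first coordinate at unit speed. It stops at the end of the period.
6. **Close.** The number $\zeta_j$ returns to w in time w, and the room disappears.
7. **Travel.** The path moves along a segment to q′ in the remaining time, which is more than half the block.

All motions in a level-j phase have constant speed $O(1)$, apart from starting and stopping periods of length at most $w_j$ with acceleration $O(1/w_j)$. All underlying random variables are independent.

The whole path is a level-$(J+1)$ core starting at 0, extended by constants outside its time interval $[0,X]$. Here X is deterministic and $X\asymp M:=w_J^2$.

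**The function.** Put $G_0=0$. For $1\le j\le J$, let $G_j(t)\ge0$ start rising from zero just before a level-j room opens, have slope 2 while the room exists, and return to zero during travel. Let $G_{J+1}$ vanish before time −1, have slope 2 on $[0,X]$, and be constant after $X+1$. We require $|G_j'|\le2$ and $|G_j''|=O(1)$.

Let $F(0)=0$, $F'=-1$ for $t\le X$, and $F'=1-G_{J+1}'$ for $t\ge X$. Define

$$a_j=4w_j^2+G_{j+1}-G_j\ge3w_j^2.$$

Then $a_j=O(w_j^2)$ within level-j blocks, $a_j=o(w_{j+1}^2)$ for $j<J$, and $a_J=O(M)$. Choose the constants Γ successively so large that the following holds.

**(I)** From phase 3 until the exit time, the interior of $A_j(t)$ contains the ball of radius $\sqrt{a_j}$ about $p(t)$ and the $w_i$-neighborhood of every lower room $A_i(t)$.

Let $\psi(s)=1-(1-s)_+^2$ and $r=\|y-p(t)\|$. Put

$$T_j=a_j\psi(r^2/a_j),\qquad\Phi_j=\psi\big((\operatorname{dist}(y,A_j(t))^2+\zeta_j^2)/w_j^2\big),$$

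with $\Phi_j=1$ when there is no level-j room. Let $\chi(s)=\int_{-\infty}^s\min\{1,v_+\}\,dv$. For a small constant $\delta>0$, define

$$g=g_0+u,\qquad g_0=F(t)+\delta\chi(\|y\|-1),\qquad u=\sum_{j=0}^JT_j\Phi_j.$$

### 5.2. Important Lemmas

**Lemma 6:** The functions $g_0$ and u are $O(1)$-smooth, $0\le u=O(M)$, and $g(0)-\inf g=O(M)$. Moreover, $\|\nabla g\|\ge\delta$ outside $\mathcal E=\{t\ge X,\ r^2\le a_J\}$.

**Proof:** With $s_j=\min\{1,r^2/a_j\}$, we have

$$T_j\le\min\{a_j,2r^2\},\qquad\partial_rT_j=4r(1-s_j),\qquad\partial_{a_j}T_j=s_j^2.$$

During a level-j core, (I) gives $T_j\Phi_j=a_j\Phi_j$. At other times $\sqrt{a_j}\,\|p''\|=O(1)$, so $T_j$ has bounded second derivatives almost everywhere. The first two derivatives of $\Phi_j$ are $O(w_j^{-1})$ and $O(w_j^{-2})$, and $a_j=O(w_j^2)$ while its room exists. The product rule proves smoothness. The bounds on values follow from $X=O(M)$.

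For $t\le0$, we have $\partial_tg=-1+o(1)$ if $r\le2$, and $\partial_rg\ge\delta$ if $r\ge2$. For $t\ge X$ outside $\mathcal E$, we have $\partial_tg=1$.

For $0\le t\le X$, it suffices to bound $\|\nabla(F+u)\|$ below by a constant and then take δ small. Let m be the lowest level whose room exists, with $m=J+1$ if there is none. Then $a_j'=0$ for $j\ge m$, $\sum_{j<m}a_j'=2$, and $|a_j'|\le4$.

If $r\le1$, the derivative along $(1,p')$ is $-1+o(1)$. If $1\le r^2\le0.9a_{m-1}$, the radial derivative is at least $0.4r-O(r^2/w_m)\ge0.2$. The error term is absent when $m=J+1$.

Now let $r^2>0.9a_{m-1}$. We find a bounded v such that, with the $a_j$ frozen, every term $T_j\Phi_j$ has nonnegative derivative along $(1,v)$. The full derivative is then at least $1-4(1-0.9^2)=0.24$. For a room centered at q, call $v=\Lambda\operatorname{sign}(y-q)$ *outward*, where Λ is a large constant.

Suppose y is outside the interior of some room to which (I) applies, and take the highest such room. Higher terms vanish locally, lower terms equal $a_i$, and its own factor $T_j$ equals $a_j$. Its outward vector works.

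Otherwise all terms to which (I) applies vanish locally, and three cases remain.

- If $m=J+1$ or (I) applies to room m, take $v=p'$.
- After the exit time of room m, take $v=p'$ if the first coordinate of $y-p$ is nonnegative, and $v=0$ otherwise. None of r, $\zeta_m$ and the distance to the room decreases.
- While room m opens, $p=q$ and we take its outward vector. Only the decrease of $\zeta_m$ contributes negatively, and only where $r<w_m$. There $\partial_rT_m\ge2r$ and $\Phi_m\ge2r\zeta_m/w_m^2$. The derivative of $T_m\Phi_m$ is therefore at least $(4\Lambda-8|\zeta_m'|)r^2\zeta_m/w_m^2\ge0$. ∎

Call a level-0 block ι *early* if it and each of its ancestor blocks lie in the first half of their respective cores. There are $\asymp b_{J+1}$ early blocks. Let $\mathcal F_\iota$ be generated by the variables used up to the start of ι. These determine the rooms and the functions $G_j$ of its ancestors throughout their blocks.

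**Lemma 7:** There are $\mathcal F_\iota$-measurable functions $u_\iota$ and $\omega_\iota$ such that, for every z,

$$\Pr(u(z)\ne u_\iota(z)\mid\mathcal F_\iota)\le\omega_\iota(z),\qquad\sum_{\iota\text{ early}}\omega_\iota(z)=\tilde O(1).$$

The second bound holds for every realization. Also $\Pr(z\in\mathcal E\mid\mathcal F_\iota)=o(1)$ uniformly.

**Proof:** Before the start of ι, take $u_\iota=u$ and $\omega_\iota=0$. At later times, let j be the lowest level whose block containing ι also contains t. At level $J+1$, regard the whole time axis as one block. Put

$$u_\iota=\sum_{i<j}a_i+\sum_{i\ge j}a_i\Phi_i.$$

This is measurable because the first sum is $G_j$ plus a constant. For $j=0$ take $\omega_\iota=1$. For $j\ge1$, a discrepancy requires one of three things: y is within $w_i$ of a lower room, or $r^2<a_{j-1}$, or the exit time has passed and $r^2<a_j$.

Suppose ι lies in the sub-block starting at $q_i$. Any m consecutive integers contain an aligned dyadic interval of length at least $m/4$. Hence $H_{i+m}$ contains a fresh Y variable with coefficient at least $m/(4\lambda)$. After scaling and folding, its coordinates are conditionally independent with densities

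$$O\big(\lambda/(mC_{j-1})+1/W\big).\tag{9}$$

*Times in the core.* Let t lie m sub-blocks later. A discrepancy requires $q+\operatorname{fold}(C_{j-1}H_{i+m})$ to be within $O(C_{j-1})$ of y. By (9), this has probability $\tilde O(1/m)$. Condition on the Y variables.

By (7), the $w_{j-1}$-neighborhood of that sub-block's room sweeps a volume $O(b_{j-1}w_{j-1}^d)$ in $\mathbb R^d$. The waiting time and $U_{i+m}$ translate it uniformly over a volume of order $C_{j-1}^d$. It therefore contains z with probability $O(1/b_{j-1})$.

Also, one of $U_{i+m}$ and $U_{i+m+1}$ enters $p(t)$ with coefficient at least $C_{j-1}/2$. Thus $r^2<a_{j-1}$ has probability $O((w_{j-1}/C_{j-1})^{d-1})=O(1/b_{j-1})$. We may take $\omega_\iota=\tilde O(1/(mb_{j-1}))$.

*Times after the core.* Since ι is early, (9) shows that the normalized endpoint V has density $\tilde O(1)$. For $j=J+1$, it follows that $r^2\le a_J$ has probability $\tilde O(1/b)$. This also proves the assertion about $\mathcal E$.

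For $j\le J$ and before the exit time, a discrepancy has probability $\tilde O(a_{j-1}^{(d-1)/2}/\prod_i\rho_i)$. During the first motion of ρ, log-concavity gives $\prod_i\rho_i\ge\min\{W^{d-1},wS^{d-2}\}$, while $a_{j-1}=O(D)$. At time τ after that motion, $\prod_i\rho_i=\Omega(w(S+\tau)^{d-2})$ and $a_{j-1}=O(D+\tau)$. By (8), the probability is $\tilde O(1/b)$ in both cases.

After the exit time, $r=O(w)$ confines that time to an interval of length $O(w)$. It also confines $d-2$ coordinates of V to intervals of length $O(w/E)$. The probability is $\tilde O((w/E)^{d-1})=\tilde O(1/b)$. Conditioning on q′ gives the same bound on the first half of the travel segment. On the second half, use the fresh U variable of q′. We may therefore take $\omega_\iota=\tilde O(1/b_j)$ at all times after the core.

Finally, fix z and j. There are $O(b_{j-1})$ early blocks for each m, and $O(b_j)$ for which t is after the core. Summing proves the lemma. ∎

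**Lemma 8:** There is a fixed compactly supported $C^2$ function β and an expansion

$$\bar u(z)=\sum_h\sum_{v\in\mathbb Z^d}c_{h,v}h^2\beta(z/h-v)$$

over $O(\log M)$ dyadic meshes h, with bounded integer coefficients, such that $|\bar u-u|\le1$ and $\|\nabla\bar u-\nabla u\|\le\delta/4$. The $O(\log M)$ coefficients relevant near z are computed by a fixed rule from the values of u on a fixed set $P(z)$ of $O(\log M)$ points.

**Proof:** Let β be the centered tensor-product cubic B-spline, which reproduces affine functions. A spline of mesh 2h is also a spline of mesh h. Its new coefficients are convex combinations of $O(1)$ nearby old coefficients, and this rule is exact for affine functions.

Start from the zero spline at a mesh of order $\sqrt M$. At each mesh h, add an integer multiple $c_{h,v}h^2$ to each coefficient so as to bring it within $h^2/2$ of $u(hv)$. Then halve the mesh. The integers are bounded at the first mesh because $u=O(M)$, and at later meshes by smoothness.

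At mesh h, the errors in value and gradient are $O(h^2)$ and $O(h)$. Stop at a small constant mesh. The coefficients near z depend on $O(1)$ points at each mesh. ∎

### 5.3. Lower Bound and Optimality

**Theorem 2** Fix $d\ge2$ and $\eta>0$. For all $n\ge1$ and $K\ge2$,

$$Q_d(n,K)=\Omega\big(nN^{\theta_d/2-\eta}\big).$$

This holds even if every $f_i$ is L-smooth and queries also return $\nabla f_i$.

**Proof:** Unused coordinates reduce the problem to $d\le6$. Choose J with $\vartheta_{J+1}\ge\theta_d-\eta$.

*The components.* Let $\nu=\lfloor\sqrt n\rfloor$. For each pair $(h,v)$, create a row $(\xi_{h,v,i})_{i\le n}$ with sum $2\nu c_{h,v}$, as follows. If n exceeds a large constant $n_0$, its first $2\lfloor n/2\rfloor$ entries are uniformly random signs with this sum, and any remaining entry is zero. Given u, the rows are independent. If $n\le n_0$, all entries of the row are equal. Define

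$$f_i(z)=g_0(z)+\frac n{2\nu}\sum_{h,v}\xi_{h,v,i}h^2\beta(z/h-v).$$

Each $f_i$ is $O(\sqrt n\log M)$-smooth. Their average is exactly $g_0+\bar u$. It has gap $O(M)$, and its $(\delta/2)$-stationary points lie in $\mathcal E$. After rescaling, these instances are admissible whenever K exceeds a constant times $\sqrt nM\log M$.

We let a query $(i,z)$ read entry i of every row relevant near z. Suppose T queries suffice. Fix the algorithm's random seed so that it succeeds with probability at least 2/3 on this distribution.

*A comparison experiment.* Fix an early block ι. Apply the rule of Lemma 8 to $u_\iota$, clip the resulting coefficients to the same bounded range, and generate the rows from them. Call a row *wrong* if its coefficient differs from the true one.

Given $\mathcal F_\iota$, the run in this experiment is independent of the true u. By Lemma 7, the expected number of wrong entries read by a query at z is at most

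$$\bar\omega_\iota(z)=O(\log M)\sum_{z'\in P(z)}\omega_\iota(z').$$

Let $c_1>0$ be a small constant. In both experiments, stop before any query that would raise the sum of $\bar\omega_\iota$ above $c_1n$. In the comparison experiment, at most $c_1n$ wrong entries are then read in expectation.

We claim that the two stopped runs, jointly with u, are within $O(\sqrt{c_1})$ in total variation. For $n\le n_0$, couple them until the first wrong entry.

For $n>n_0$, also stop before reading more than $n/4$ wrong entries. This additional stop has comparison probability at most $4c_1$. Until then, given u, each new sign in a wrong row is positive with conditional probability in $[1/5,4/5]$ in both experiments. The two probabilities differ by $O(n^{-1/2})$. Such a read contributes $O(1/n)$ to the relative entropy of the comparison run from the true run, and all other reads contribute zero. The chain rule and Pinsker's inequality prove the claim.

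*Counting queries.* By Lemma 7, the comparison run outputs a point of $\mathcal E$ with probability $o(1)$. For small $c_1$, the true run therefore succeeds without being stopped with probability at most 1/3. Hence its queries $z_l$ satisfy

$$\mathbb E\sum_{l\le T}\bar\omega_\iota(z_l)\ge c_1n/3.$$

Sum this over the early blocks. Lemma 7 gives

$$\tilde O(T)\ge nb_{J+1}=nM^{\vartheta_{J+1}/2}.$$

Taking $M\asymp N/\log N$ proves the theorem for all sufficiently large N.

For bounded N it remains to prove $\Omega(n)$. Let every component equal $L\|x\|^2/2$, and add $\pm2\varepsilon nx_1$, with a random sign, to one uniformly random component. The gap is $2\varepsilon^2/L\le\Delta$, and the two signs give disjoint sets of ε-stationary points. With at most $n/4$ queries, the success probability is at most $1/4+3/8<2/3$. ∎

**Theorem 3** Fix $d\in\{2,3\}$ or $d\ge6$, and $\eta>0$. For all $n\ge1$ and $K\ge2$,

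$$\Omega\big(nN^{\theta_d/2-\eta}\big)\le Q_d(n,K)\le O\big(nN^{\theta_d/2+\eta}\log^4(2n)\big).$$

The same bounds hold when Assumption 1 is replaced by L-smoothness of every component.

**Proof:** The lower bound is Theorem 2. The upper bound is Theorem 1 for $d=2,3$. For $d\ge6$, apply Lemma 2 at most $\lceil N\rceil$ times with $\Omega=\mathbb R^d$. ∎

## 6. Conclusion

We have determined the exponents of n and ε in the query complexity of smooth non-convex finite sums for $d=2$, $d=3$ and every fixed $d\ge6$. With L and Δ constant, and up to subpolynomial factors, the three complexities are

$$n+n^{3/4}\varepsilon^{-1},\qquad n+n^{(9-\sqrt{13})/8}\varepsilon^{-(\sqrt{13}-1)/2},\qquad n+n^{1/2}\varepsilon^{-2}.$$

The improvement in low dimension rests on the fact that about n component values locate a near-minimum on an entire cell. The exact exponents for $d=4,5$ remain open, as they do for a single function [10].
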